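\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The Memory Needed to Aggregate\\ All Finite Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted majority algorithm, run on all $K$-state predictors over $q$ letters, errs at most a constant times as often as the best of them, plus $O(qK\log K)$. Macleod stated that it can be calculated with $K^K+K$ quantities. We show that a guarantee of this form, with any ratio above $2$ and on sequences of unlimited length, can be had with $O(qK^2\log K)$ bits in total. We also show that no deterministic predictor achieves a constant ratio with asymptotically fewer bits. More generally, for sequences of length $T$ at least a fixed power of $K$, the memory required is $\Theta(qK\log K\cdot\min\{K,\log T\})$. Reproducing the individual predictions of weighted majority is far more expensive. It takes $K^{(q-1)K}2^{\pm O(qK)}$ counters, so the earlier figure, read as a number of counters, fails for three or more letters.
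\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{predictor} that combines a large pool of models can be nearly as accurate as the best of them, but it appears to need a record of how each model has performed. When the pool contains every automaton of a given size, that record is enormous. We determine how much of it has to be kept.

Let $A=\{0,\ldots,q-1\}$ with $q\geq2$. A predictor $\alpha$ reads a word $x$ over $A$ and guesses each letter before seeing it. We write $E(\alpha,x)$ for its number of errors. Logarithms are to base $2$. The standard way to combine $N$ predictors is due to Littlestone and Warmuth \cite{LW}; see also Vovk \cite{Vovk}.

\begin{definition}[Weighted majority]
Fix $\lambda>1$. After reading $x$, give each predictor $\alpha$ in the pool the weight $\lambda^{-E(\alpha,x)}$, and predict a letter whose supporters have the greatest total weight.
\end{definition}

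For every $\alpha$ in the pool and every $x$, this algorithm satisfies
\begin{equation}\label{eq:wm}
E(\mathrm{WM},x)\leq c_1E(\alpha,x)+c_2\log N,
\end{equation}
where $c_2=1/\log\frac{2\lambda}{\lambda+1}$ and $c_1=c_2\log\lambda$. The ratio $c_1$ exceeds $2$ and tends to $2$ as $\lambda\to1$.

Macleod and Gleeson \cite{MG} suggested that symmetry might simplify calculations over the pool of all automata. The main theorem of Macleod \cite{Mac} states that, for $q\leq K$, weighted majority over all $K$-state predictors can be calculated with $K^K+K$ quantities obeying a form of backpropagation. Its purpose is to transfer \eqref{eq:wm} to a small system. Our Theorem~\ref{thm:main} finds, up to a constant factor, the least memory of any deterministic system with a bound of the form \eqref{eq:wm}. Theorem~\ref{thm:exact} and the Appendix show that the exact statement in \cite{Mac} needs correction.

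For arbitrary pools, memory has been studied in \cite{SWXZ,PR,WZZ}. The closest result is that of Woodruff, Zhang and Zhou \cite{WZZ}, by which a deterministic algorithm needs roughly $N$ bits to achieve a constant ratio. For automata $N=K^{\Theta(qK)}$, so any large saving must use the structure of the pool.

Feder, Merhav and Gutman \cite{FMG} use that structure to approximate automata by finite-window predictors, and finite machines competing with the latter appear in \cite{MF,CFBM}. On binary words of length $T$ this route takes $K^{O(1/\varepsilon^2)}$ bits and allows $\varepsilon T$ extra errors, whereas \eqref{eq:wm} has no term growing with $T$. Kosoy \cite{Kos} predicts from a compressed history, with $O(z\log T)$ errors and bits on words of Lempel--Ziv complexity $z$ over a fixed alphabet. These bounds also grow with the input. Neyman and Spencer \cite{NS} show that, in repeated games, the number of states needed to anticipate a $K$-state opponent is exponential in $K$. There the automaton generates the moves, while here it only predicts them, with errors. We know of no earlier polynomial upper bound on the memory needed for \eqref{eq:wm} over automata on unbounded inputs, and no lower bound of order greater than $\log N$.

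Several of our tools are borrowed. Discarding poor predictors and restarting an empty pool is used in \cite{WZZ}, and voting from a compressed history in \cite{Kos}. Cycles of prime length are a classical device for unary automata \cite{Chr}. Lemma~\ref{lem:colour} is a standard mixing estimate, and the density argument in Lemma~\ref{lem:many} is in the style of Raz and McKenzie \cite{RM}. Representations of the symmetric group are applied to a different learning problem for automata in \cite{GFNL}.

\section{Finite state predictors and their memory}

We use the model of \cite{Mac}.

\begin{definition}[Finite state predictor]
A finite state predictor consists of
\begin{itemize}
\item a finite set of states, one of which is the starting state;
\item a letter predicted at each state;
\item a table giving the next state for each state and input letter.
\end{itemize}
Its \emph{memory} is the logarithm of its number of states.
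\end{definition}

The \emph{pool} is the set of all predictors on a fixed set of $K$ states. It has $N=K^{qK}q^KK$ members, so $\log N\leq2qK\log K$ when $q\leq K$. Smaller predictors are included by adding unreachable states. We write $E_K(x)$ for the minimum of $E(\alpha,x)$ over the pool.

A deterministic algorithm that retains $S$ bits between letters is itself a finite state predictor, of memory at most $S$. Our lower bounds therefore apply to all such algorithms, whatever their running time.

\section{Relative Complexity with Errors}

Since the pool and the algorithm are objects of the same kind, we can compare their sizes:
\begin{quotation}
\textbf{``How large must one predictor be to stay within a constant factor of every $K$-state predictor, on every sequence?''}
\end{quotation}

\begin{definition}[Competitive predictor]
Let $c,b\geq0$ be real, and let $T$ be a positive integer or $\infty$. A predictor $U$ is \emph{$(c,b)$-competitive up to time $T$} if
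\[
E(U,x)\leq cE_K(x)+b
\]
for every finite word $x$ of length at most $T$.
\end{definition}

From any state of $U$ we can force errors indefinitely, by supplying $1$ when $U$ predicts $0$ and supplying $0$ otherwise. We call the resulting binary word a \emph{contrary word}. One of the two constant predictors gets at least half of it right, so no ratio $c<2$ is possible when $T=\infty$. We treat every $c>2$.

\section{Compressing the Aggregate}

\begin{theorem}\label{thm:main}
For every $c>2$ there is a constant $C$ with the following property. Let $K\geq C$, $2\leq q\leq K$ and $K^C\leq T\leq\infty$, and put
\[
\ell=\min\{K,\log T\}.
\]
\begin{enumerate}
\item Some predictor with memory at most $CqK\ell\log K$ is $(c,CqK\log K)$-competitive up to time $T$. An explicit algorithm runs it within the same bound on its total working space.
\item If $b\leq\sqrt T$, every predictor that is $(c,b)$-competitive up to time $T$ has memory at least $C^{-1}qK\ell\log K$.
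\item If any predictor is $(c,b)$-competitive up to time $T$, then $b\geq C^{-1}qK\log K$.
\end{enumerate}
\end{theorem}

For $T=\infty$ the optimal memory is thus $\Theta(qK^2\log K)$, and the lower bound holds however large the additive term $b$ may be. Implied constants in this section depend only on $c$, and $C$ is taken sufficiently large in terms of $c$.

The proof rests on two observations.
\begin{itemize}
\item Between two errors of an automaton, the input is eventually periodic. The length of such a stretch matters essentially only modulo $\mathrm{lcm}(1,\ldots,K)$, and so takes $O(K)$ bits to record.
\item That many bits can really matter, because one long stretch gives independent inputs to automata whose cycles have different prime lengths.
\end{itemize}

\subsubsection*{Profiles}

Choose a rational $\lambda>1$ with $c_1<c$, and set
\[
L=\left\lceil\frac{c_2\log N}{c-c_1}\right\rceil=O(qK\log K).
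\]

\begin{definition}
A member $\alpha$ of the pool is \emph{alive} after a word $z$ if $E(\alpha,z)<L$. The \emph{profile} $\pi(z)$ lists the members alive after $z$, together with their current states and numbers of errors.
\end{definition}

The profile $\pi(za)$ is determined by $\pi(z)$ and the letter $a$. Our predictor $U$ works in epochs. If $z$ has been read in the current epoch, its state is $\pi(z)$, and it predicts by weighted majority among the living members, with a fixed rule for ties. When none is left alive, a new epoch begins with $z$ empty.

\begin{lemma}\label{lem:ratio}
$E(U,x)\leq cE_K(x)+c_2\log N$ for every $x$.
\end{lemma}

\begin{IEEEproof}
Within an epoch we use the argument of \cite{LW}. The living weight starts at $N$ and never increases. When $U$ errs, at most half of this weight supported the correct letter, so it is multiplied by at most $(\lambda+1)/(2\lambda)$. A living $\alpha$ has weight $\lambda^{-E(\alpha,z)}$. Hence $U$ makes at most $c_1E(\alpha,z)+c_2\log N$ errors on $z$ whenever $\alpha$ is alive after $z$.

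Applying this just before the last letter of a completed epoch bounds the errors of $U$ in that epoch by
\[
c_1(L-1)+c_2\log N+1\leq cL.
\]
Now run any member $\alpha$ on all of $x$. During each epoch it behaves as a member of the pool, possibly with another starting state. It therefore makes at least $L$ errors in each completed epoch. In the unfinished epoch some member is alive, so the member with fewest errors there is alive. The errors of $U$ in that epoch are thus at most $c_1$ times those of $\alpha$, plus $c_2\log N$. Summing over epochs proves the lemma.
\end{IEEEproof}

\subsubsection*{Short Descriptions}

Let $\Lambda=\mathrm{lcm}(1,\ldots,K)$, $J=K+KL$ and $R=K(1+J+\Lambda)$. Chebyshev's estimate $\log\Lambda=O(K)$ gives $\log R=O(K)$.

If $\beta$ is alive after $z$, we can write
\begin{equation}\label{eq:runs}
z=r_0a_1r_1\cdots a_er_e,\qquad e<L,
\end{equation}
where the $a_i$ are the letters on which $\beta$ errs, and it predicts the possibly empty runs $r_i$ correctly. The word $z$ can be recovered from its \emph{code}, which consists of $\beta$, the letters $a_i$ and the lengths $|r_i|$.

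\begin{lemma}\label{lem:short}
If $z$ is a shortest word with its profile, then every run in \eqref{eq:runs} has length less than $R$.
\end{lemma}

\begin{IEEEproof}
During a run, $\beta$ reads its own predictions, so its next state is a function of its current state. The run is therefore a prefix of $uvvv\cdots$ for some words with $|v|\geq1$ and $|u|+|v|\leq K$. If it has length at least $R$, then $z=z'v^{J+\Lambda}z''$ for some $z',z''$.

Take any $\alpha$ in the pool. Reading $v$ maps its $K$ states to themselves, so after $z'v^K$ it lies on a cycle of this map, of some length $d\leq K$. From then on, every $d$ consecutive copies of $v$ cause the same number of errors.

If that number is positive, $\alpha$ is dead after $z'v^J$. If it is zero, then $\Lambda$ further copies change neither the errors of $\alpha$ nor its state, since $d$ divides $\Lambda$. Hence $\pi(z'v^J)=\pi(z'v^{J+\Lambda})$. The shorter word $z'v^Jz''$ then has the same profile as $z$, a contradiction.
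\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 1]
By Lemma~\ref{lem:short}, each state that $U$ reaches by time $T$ is the profile of a word whose code has all run lengths at most $\min\{R,T\}$. Such a code takes
\[
O\bigl(\log N+L(\log q+\ell)\bigr)=O(qK\ell\log K)
\]
bits. With Lemma~\ref{lem:ratio}, this gives the required predictor.

To run it, store one such code. The coded word can be generated letter by letter, so the entry of any one $\alpha$ in its profile can be computed in space proportional to the code length. To predict, loop over the letters and the pool, adding up weights. After denominators are cleared, these sums have $O(L+\log N)$ bits.

To update on a letter $a$, first test whether any member survives it, and start a new epoch if none does. Otherwise enumerate the codes until one has profile $\pi(za)$, comparing profiles one entry at a time. Only a bounded number of codes is held at once.
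\end{IEEEproof}

\subsubsection*{Cycles of Prime Length}

We turn to part 2. Set
\begin{gather*}
m=\lceil3c\rceil+1,\qquad \delta=\frac1{5m},\\
n=\left\lfloor\frac{\ell}{8\log K}\right\rfloor,\qquad
h=\left\lfloor\frac{\log K}{4(m+2)}\right\rfloor.
\end{gather*}
For large $C$ we have
\begin{equation}\label{eq:nh}
n\geq m/\delta,\qquad nh\geq\frac{\ell}{128(m+2)}.
\end{equation}
By the prime number theorem there are distinct primes $p_1,\ldots,p_n$ in $(K/6,K/3]$. Their product $Q$ satisfies $Q\leq K^n\leq T^{1/8}$.

The hard input will be a concatenation of \emph{rounds}
\begin{equation}\label{eq:round}
0^u\,a\,0^v\,1\,y,
\end{equation}
where $0\leq u,v<Q$, $a\in A\setminus\{0\}$ and $y\in\{0,1\}^m$.

Take one of the primes $p$, a map $g:\Z_p\to\{0,1\}^m$, and a map $f^a:\Z_p\to\Z_p$ for each $a\neq0$. We build a predictor with states $X_i,Y_i$ for $i\in\Z_p$, and $O_w$ for nonempty binary words $w$ of length at most $m$. It starts at $X_0$.
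\begin{itemize}
\item $X_i$ predicts $0$. It moves to $X_{i+1}$ on $0$, and to $Y_{f^a(i)}$ on $a\neq0$.
\item $Y_i$ predicts $0$. It moves to $Y_{i+1}$ on $0$, and to $O_{g(i)}$ otherwise.
\item $O_w$ predicts the first letter of $w$. On any input it deletes that letter from $w$, returning to $X_0$ when none remains.
\end{itemize}
There are fewer than $2p+2^{m+1}\leq K$ states, and every round ends at $X_0$. On the round \eqref{eq:round} the predictor makes exactly two errors if
\begin{equation}\label{eq:match}
g(f^a(u)+v)=y,
\end{equation}
with $u,v$ read modulo $p$, and at most $m+2$ errors otherwise.

We will choose $h$ such predictors for each prime. The aim is that, from every state of a small predictor $U$, some round ends in a contrary word $y$ and yet satisfies \eqref{eq:match} for nearly all $nh$ of them. We first fix $g$.

\begin{lemma}\label{lem:colour}
For each of the primes $p$ there is a map $g_p:\Z_p\to\{0,1\}^m$ with the following property. For every $y$ and every $V\subseteq\Z_p$ with $|V|\geq p^{2/3}$, a uniformly random $z\in\Z_p$ satisfies
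\[
|\{v\in V:g_p(z+v)=y\}|\geq2^{-m-2}|V|
\]
with probability at least $1-K^{-1/4}$.
\end{lemma}

\begin{IEEEproof}
For $B\subseteq\Z_p$ write $\widehat B(\xi)=\sum_{t\in B}e^{2\pi i\xi t/p}$. We choose $g_p$ so that each set $B=g_p^{-1}(y)$ has $|B|\geq2^{-m-1}p$ and $|\widehat B(\xi)|\leq p^{2/3}$ for all $\xi\neq0$. For a uniformly random map, Hoeffding's inequality (on real and imaginary parts) shows that each of these $2^mp$ conditions fails with probability $e^{-\Omega(p^{1/3})}$. So such a map exists.

The count in the lemma then has mean at least $2^{-m-1}|V|$. By Parseval's identity its variance is
\[
\frac1{p^2}\sum_{\xi\neq0}|\widehat B(\xi)|^2|\widehat V(\xi)|^2\leq p^{1/3}|V|.
\]
Chebyshev's inequality bounds the failure probability by $2^{2m+4}p^{1/3}/|V|\leq2^{2m+4}p^{-1/3}\leq K^{-1/4}$.
\end{IEEEproof}

\begin{lemma}\label{lem:one}
Fix $y$ and a set $W\subseteq\Z_p^2$ of density at least $\delta/2$. Let $f_1,\ldots,f_h:\Z_p\to\Z_p$ be independent uniformly random maps. Except with probability at most
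\[
\rho=K^{-\delta^2hK/192},
\]
some $(u,v)\in W$ satisfies $g_p(f_j(u)+v)=y$ for all but at most $\delta h$ indices $j$.
\end{lemma}

\begin{IEEEproof}
At least $\delta p/4$ values of $u$ have a row $\{v:(u,v)\in W\}$ of size at least $\delta p/4$. Fix such a $u$, let $V$ be its row, and go through $j=1,\ldots,h$. If at least a fraction $2^{-m-2}$ of $V$ satisfies $g_p(f_j(u)+v)=y$, replace $V$ by that subset. Otherwise \emph{skip} $j$. Throughout,
\[
|V|\geq\frac{\delta p}4\,2^{-(m+2)h}\geq\frac{\delta p}4K^{-1/4}\geq p^{2/3}.
\]
By Lemma~\ref{lem:colour}, each index is skipped with probability at most $K^{-1/4}$, conditionally on the earlier steps. A union bound over sets of indices shows that more than $\delta h$ are skipped with probability at most $2^hK^{-\delta h/4}\leq K^{-\delta h/8}$. If this does not happen, any $v$ in the final set $V$ will do.

Different rows use different values of the maps $f_j$, so they are independent. All the rows considered fail with probability at most $(K^{-\delta h/8})^{\delta p/4}\leq\rho$.
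\end{IEEEproof}

\subsubsection*{Induction over the Primes}

The next lemma handles all the primes at once. The set $Z$ in it need not be a product.

\begin{lemma}\label{lem:many}
Fix $y$ and a set $Z\subseteq\prod_{i=1}^n\Z_{p_i}^2$ of density at least $2^{-m}$. Let $f_{ij}:\Z_{p_i}\to\Z_{p_i}$, for $i\leq n$ and $j\leq h$, be independent uniformly random maps. Except with probability at most
\[
\eta=K^{-\delta^3nhK/200},
\]
some point $((u_i,v_i))_{i\leq n}$ of $Z$ satisfies $g_{p_i}(f_{ij}(u_i)+v_i)=y$ for all but at most $5\delta nh$ pairs $(i,j)$.
\end{lemma}

\begin{IEEEproof}
We fix the coordinates in order, revealing $f_{i1},\ldots,f_{ih}$ only at step $i$. Before that step, consider the completions in $Z$ of the coordinates already chosen, and let $\mu>0$ be their density in the remaining product. Each value of $(u_i,v_i)$ leaves a set of completions, which we call its fibre. The densities of the fibres average to $\mu$.

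If some fibre has density at least $2\mu$, choose it, and call the step a \emph{doubling}. Otherwise let $W$ be the set of values whose fibres have density at least $(1-\delta)\mu$. Its density $w$ satisfies $1\leq2w+(1-\delta)$, so $w\geq\delta/2$. Choose a point of $W$ as in Lemma~\ref{lem:one} if there is one. If not, choose any point of $W$ and call the step a \emph{failure}. All choices follow a fixed ordering.

The process ends at a point of $Z$. Densities never exceed $1$, so the number $n'$ of doublings satisfies $2^{-m}2^{n'}(1-\delta)^n\leq1$. By \eqref{eq:nh},
\[
n'\leq m+2\delta n\leq3\delta n.
\]
The set $W$ depends only on maps revealed earlier, so each step is a failure with conditional probability at most $\rho$. There are more than $\delta n$ failures with probability at most $2^n\rho^{\delta n}\leq\eta$.

Outside that event, doublings and failures account for at most $4\delta nh$ pairs $(i,j)$. The other steps leave at most $\delta nh$ pairs unsatisfied.
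\end{IEEEproof}

\subsubsection*{The Hard Sequence}

We can now finish the proof.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 2]
Suppose $U$ has fewer than $\eta^{-(q-1)}$ states. Choose maps $f_{ij}^a$ independently and uniformly, for $i\leq n$, $j\leq h$ and $a\neq0$. Together with $g_{p_i}$ they define $nh$ predictors $\alpha_{ij}$ in the pool.

Fix a state $\sigma$ of $U$ and a letter $a\neq0$. For each pair $0\leq u,v<Q$, start $U$ at $\sigma$, feed it $0^ua0^v1$, and take the contrary word of length $m$ from there. Some word $y$ arises for at least a fraction $2^{-m}$ of the pairs. By the Chinese remainder theorem, these pairs form a set $Z\subseteq\prod_i\Z_{p_i}^2$ of density at least $2^{-m}$. Neither $y$ nor $Z$ depends on the random maps.

By Lemma~\ref{lem:many}, except with probability at most $\eta$, there is a round with letter $a$ on which $U$, started at $\sigma$, errs at least $m$ times, while the $\alpha_{ij}$ err on average at most
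\[
2+5\delta m=3
\]
times. Different letters $a$ use independent maps, so $\sigma$ has no such round with probability at most $\eta^{q-1}$. By a union bound, we can fix the maps so that every state of $U$ has such a round.

Concatenate $r=\lfloor b\rfloor+1$ rounds, each chosen for the state that $U$ has then reached. The resulting word $x$ has length at most $r(2Q+m)\leq T$. Some $\alpha_{ij}$ makes at most $3r$ errors on it, so
\[
E(U,x)\geq mr\geq3cr+r>cE_K(x)+b.
\]
A competitive predictor therefore has at least $\eta^{-(q-1)}$ states. By \eqref{eq:nh}, its memory is at least
\[
\frac{\delta^3}{25600(m+2)}\,(q-1)K\ell\log K,
\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 3]
Let $k=\lfloor K/2\rfloor$ and $m'=\lfloor\log K\rfloor-2$. For each $0\leq i<k$ and $a\neq0$ in turn, feed the given predictor $0^ia$, followed by the contrary word $y_{ia}$ of length $m'$. The total length is at most $K^3\leq T$.

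Now take a cycle $X_0,\ldots,X_{k-1}$ and states $O_w$ as before, with $X_i$ moving to $O_{y_{ia}}$ on $a$. This predictor has at most $k+2^{m'+1}\leq K$ states and errs once for each pair $(i,a)$. Hence $b\geq(q-1)k(m'-c)$.
\end{IEEEproof}

\section{Tracking the Exact Predictions}

The predictor of Theorem~\ref{thm:main} keeps the guarantee of weighted majority, but it may predict different letters. We now count the quantities needed to predict the same letters, as proposed in \cite{Mac}. One number of unlimited precision can hold the whole input, so the count needs a unit. We use a counter, that is, $\log T$ bits.

Fix $\lambda>1$. Let $S(T)$ be the least memory of a predictor which, after every word of length at most $T$, outputs a letter of greatest total weight in the full pool.

\begin{theorem}\label{thm:exact}
For $K\geq7$ and $q\geq2$,
\begin{align*}
\liminf_{T\to\infty}\frac{S(T)}{\log T}&\geq\frac{(K!)^{q-1}}{K^3},\\
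\limsup_{T\to\infty}\frac{S(T)}{\log T}&\leq qK^3e^KK^{(q-1)K}.
\end{align*}
In particular, $K^K+K$ counters do not suffice when $q\geq3$ and $K\geq10$.
\end{theorem}

The last assertion follows from the first, since $(K!)^2/K^3>K^K+K$ for $K\geq10$.

For the upper bound, consider tables with a starting state from which all $k$ states are reachable. They have no nontrivial automorphism fixing the starting state, so up to renaming there are at most $k\cdot k^{qk}/k!\leq ke^kk^{(q-1)k}$ of them. For each one with $k\leq K$, store its current state and how often each of its $qk$ transitions has been used. These data determine every weight and prediction in the pool.

The rest of this section proves the lower bound. Implied constants may now depend on $K$, $q$ and $\lambda$.

\subsubsection*{Independent Counts}

Let $k$ be the odd member of $\{K-3,K-2\}$. Let $\mathcal F$ be the set of tables on $\Z_K$, started at state $0$, in which
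\begin{itemize}
\item the letter $0$ acts as $i\mapsto i+1$;
\item the letter $1$ acts as the transposition $(0\;1)$ times a $k$-cycle on $\{2,\ldots,k+1\}$;
\item every other letter acts as an arbitrary permutation.
\end{itemize}
For $G\in\mathcal F$ and a state $s\neq0$, let $d_{G,s}(x)$ be the number of times $G$ reads $1$ at $s$ on input $x$, minus the number of times it reads $0$ at $s$. These counts form a vector $d(x)\in\Z^D$, where
\[
D\geq(K-1)(K-4)!\,(K!)^{q-2}\geq(K!)^{q-1}/K^3.
\]
Call a word \emph{neutral} if it acts as the identity in every $G\in\mathcal F$. The map $d$ is additive on neutral words.

\begin{lemma}\label{lem:span}
The vectors $d(x)$ of neutral words span $\mathbb R^D$.
\end{lemma}

\begin{IEEEproof}
Suppose $\Psi=\sum\theta_{G,s}d_{G,s}$ vanishes on neutral words, and put $\theta_{G,0}=0$. The letters generate a finite group $\Gamma$ of tuples $\gamma=(\gamma_G)$ of permutations. Two words with the same image in $\Gamma$ can be completed to neutral words by the same suffix, which changes $\Psi$ by the same amount for both. So $\Psi$ is a function on $\Gamma$.

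Let $\phi(\gamma)=\sum_G\theta_{G,\gamma_G(0)}$. Appending $1$ adds $\phi$ to $\Psi$, appending $0$ subtracts $\phi$, and other letters have no effect. Thus $\Psi(\gamma)$ is the average of $\Psi$ over the $q$ successors of $\gamma$. A maximum of $\Psi$ therefore spreads to all of $\Gamma$. Hence $\Psi$ is constant and $\phi=0$.

In every $G$, the words $0$ and $1^k$ act as the same $K$-cycle and the same adjacent transposition, which generate the symmetric group. So each $G$ gives a nontrivial irreducible representation of $\Gamma$ on the vectors of sum zero in $\mathbb C^K$. An isomorphism between two of these commutes with the actions of $0$ and $1^k$, so it is scalar by Schur's lemma, and the two tables coincide. The representations are thus pairwise inequivalent.

The term of $\phi$ indexed by $G$ is a constant plus a matrix coefficient of the representation given by $G$. By Schur orthogonality, $\phi=0$ forces each term to be constant. Since $\gamma_G(0)$ takes every value and $\theta_{G,0}=0$, all the $\theta_{G,s}$ vanish.
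\end{IEEEproof}

\subsubsection*{Reading a Count}

We next show that every count can influence a later prediction.

\begin{lemma}\label{lem:read}
Let $x,x'$ be neutral words of length at most $t$, with $d_{G,s}(x)\geq d_{G,s}(x')+2$ for some $G,s$. There is a word $z$ of length $O(t)$ such that the unique letter of greatest weight is $1$ after $xz$, and $0$ after $x'z$.
\end{lemma}

\begin{IEEEproof}
Let $\chi$ be the indicator of $\{0,1,3\}\subset\Z_K$. For $a\in\{0,1\}$, let $\alpha_a$ have table $G$ and predict $a$ at $s$ and $\chi(r)$ at each $r\neq s$. Then $d_{G,s}=E(\alpha_0,\cdot)-E(\alpha_1,\cdot)$. Each $\alpha_a$ has $K!$ copies in the pool under renaming of states. Call all the other members \emph{rivals}.

A \emph{loop} is a word taking $G$ from $0$ to $0$. Since $G$ acts by permutations, a rival is still a rival when restarted from the state it reaches after a loop. The loop $0^K$ has $d_{G,s}=-1$, and the loop $0^s1^{2k}0^{K-s}$ has $d_{G,s}\geq1$. So each integer $j$ is the value of $d_{G,s}$ on some loop of length $O(|j|+1)$.

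We claim that there is a loop $w$ with $d_{G,s}(w)=0$ on which every rival errs more often than $\alpha_0$. Generate random letters while running $G$. At a state $r\neq s$, make $\chi(r)$ twice as likely as each other letter. At $s$, make $0$ and $1$ equally likely, and each twice as likely as any other letter. Then $\alpha_0$ always predicts a most likely letter, and almost surely $d_{G,s}$ is sublinear in the length.

For a member $\beta$ of the pool, the pair of states of $G$ and $\beta$ is a finite Markov chain. Suppose it can reach a recurrent class throughout which $\beta$ predicts a most likely letter. This class is closed under every letter and involves every state of $G$.

If the class contained $(r,\sigma)$ and $(r',\sigma)$ with $r\neq r'$, reading zeros would give $\chi(r+i)=\chi(r'+i)$ for all but at most two $i\in\Z_K$. But for $K\geq7$, distinct translates of $\{0,1,3\}$ share at most one point, so they differ in at least four. Since $\beta$ has only $K$ states, the class is therefore the graph of an isomorphism of tables. Both tables then act by permutations, so the starting pair lies in the class, and $\beta$ is a copy of $\alpha_0$ or $\alpha_1$.

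By the ergodic theorem for finite chains, every rival thus almost surely falls behind $\alpha_0$ at a linear rate. Take a long sample, complete it to a loop with fewer than $K$ zeros, and append a loop of sublinear length to make $d_{G,s}$ zero. This proves the claim.

Finally, choose a loop $z_1$ of length $O(t)$ with $d_{G,s}(xz_1)=1$, so that $d_{G,s}(x'z_1)\leq-1$. Put $z=z_1w^j0^s$. After either $xz$ or $x'z$, the table $G$ is at $s$, and every rival has at least $j-O(t)$ more errors than both $\alpha_0$ and $\alpha_1$. For a suitable $j=O(t)$, the rivals together weigh less than $\lambda-1$ times the lighter of the two. After $xz$, the weight of $\alpha_1$ is $\lambda$ times that of $\alpha_0$. After $x'z$, the weight of $\alpha_0$ is at least $\lambda$ times that of $\alpha_1$. The lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
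By Lemma~\ref{lem:span}, choose neutral words $x_1,\ldots,x_D$ with linearly independent vectors $d(x_i)$. The $t^D$ words
\[
x_1^{2j_1}\cdots x_D^{2j_D},\qquad0\leq j_i<t,
\]
have length $O(t)$, and any two of their vectors differ by at least $2$ in some coordinate. Take $t=\lfloor\varepsilon T\rfloor$ for a small constant $\varepsilon>0$. By Lemma~\ref{lem:read}, these words must lead to distinct states of any predictor that follows weighted majority up to time $T$. Hence $S(T)\geq D\log T-O(1)$.
\end{IEEEproof}

\section{Discussion}

The predictions of weighted majority over automata need superexponentially many counters, but its guarantee needs only $\Theta(qK^2\log K)$ bits. This is the storage in one $K\times K$ matrix per letter, with entries of $\log K$ bits. A dense network on $K$ nodes, as envisaged in \cite{Mac}, is therefore of about the right size for a fixed alphabet, although the rules proposed there do not give the guarantee.

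The lower bound assumes nothing about architecture. It covers every recurrent network of finite precision that is trained online by a deterministic rule. For $T=\infty$ it also covers predictors that update deterministically and guess at random, because replacing each guess by its most probable letter at most doubles the expected number of errors.

Our results concern memory only, and the algorithm of Theorem~\ref{thm:main} takes exponential time per letter. We have not determined whether polynomial time is possible, whether random state updates save memory, or how the optimal constants depend on $c$. For $q=2$, Theorem~\ref{thm:exact} places the number of counters within a factor $2^{O(K)}$ of $K^K$, without deciding whether it exceeds $K^K+K$.

\appendices
\section{What the Backpropagation Rules Predict}

\begin{example}
The rules in \cite{Mac} start from equal node weights $w_i$ and equal connection weights $w_{ij}$. On input $a$ they multiply $w_a$ by $\lambda$, replace each $w_j$ by $\sum_iw_{ij}w_i$, and then multiply $w_{ia}$ by $\lambda$ for every $i$. The heaviest node gives the prediction.

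Under these rules $w_{ij}$ never depends on $i$. It is proportional to $\lambda^{n_j}$, where $n_j$ counts the earlier occurrences of the letter $j$. The new node weights are then also proportional to $\lambda^{n_j}$, so the network predicts a most frequent earlier letter.

On $001001001\cdots$ it eventually always predicts $0$, and errs on a third of the letters. A three-state predictor makes no errors on this sequence. By \eqref{eq:wm}, weighted majority with $K\geq3$ makes at most $c_2\log N$ errors in total, so the two algorithms are not equivalent.
\end{example}

\end{document}
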